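# Convergence of Sliced-Wasserstein Gradient Descent Beyond Gaussian Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient dynamics of the Sliced-Wasserstein (SW) distance are known to reach a standard Gaussian target, and to be trapped for some other smooth targets. We show that the traps cannot approach the target when it is a smooth positive density proportional to the standard Gaussian outside a compact set. The target may have any number of modes. Below a fixed level of the loss, gradient descent converges at rate $O(1/k)$ from every initial law of finite entropy, and all local minimizers of the $N$-particle loss converge to the target as $N\to\infty$. We then show that the traps can be avoided for every target with a finite second moment, by moving the target linearly from Gaussian noise to a regularization of the data. For any target in the unit ball, this deterministic descent reaches accuracy $\varepsilon$ in $\varepsilon^{-C(d)}$ steps, in the limit of many particles.

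## 1 Introduction

A basic task in generative modeling is to transport a simple distribution onto a target $\rho$ on $\mathbb R^d$. One approach is to draw $N$ particles from the simple distribution and to run gradient descent on a discrepancy between their empirical measure and $\rho$. The Sliced-Wasserstein distance (Rabin et al., 2012) is a common choice, because its gradient is computed by sorting. The resulting loss is not convex in the positions of the particles.

Vauthier, Korba and Mérigot (2025), hereafter VKM, asked whether the point clouds produced by a first-order method on this loss converge to $\rho$ as $N\to\infty$. They exhibited spurious critical points, and proved that in the plane those containing a segment are unstable. They also asked whether absolutely continuous critical points, or stable atomless ones, must equal $\rho$. Vauthier (2026) computed the Hessian of the particle loss and showed that limits of local minimizers have finite 1-Riesz energy. These results constrain the limit without identifying it.

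Convergence to the target has mostly been established for Gaussians. Pitié et al. (2007), Bonnotte (2013) and Cozzi and Santambrogio (2025) treat the standard Gaussian target by entropy arguments. Thurin et al. (2026) obtain rates when both measures are Gaussian. Results for general targets assume that the trajectory stays in a compact set with no other critical point (Li and Moosmüller, 2025), or require two-sided density bounds along it (Thurin et al., 2026). Adding diffusion (Liutkus et al., 2019) leads to a different algorithm, which no longer produces a transport map. Recently, Choi and Seo (2027) constructed a smooth positive target with a smooth, Lyapunov stable, spurious critical point, which traps positive initial densities of finite entropy. Unconditional global convergence is therefore false.

Two questions remain. Can traps accumulate at the target? Can a first-order method avoid them? The usual route to local convergence is closed here. Optimal $N$-point clouds are critical points whose loss tends to zero, so no Łojasiewicz inequality holds on any neighborhood of a density $\rho$.

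**Contributions and outline.** Section 2 fixes notation. In Section 3, for a dense class of smooth targets, we prove that gradient descent converges from every law of finite entropy in a whole sublevel set of the loss. In Section 4 we show that this sublevel set contains no spurious limit of local minimizers, and no spurious absolutely continuous critical point. In Section 5 we prove that gradient descent with a slowly moving target approximates every $\rho$ with a finite second moment, in polynomially many steps if $\rho$ is supported in the unit ball. This gives a positive answer to the convergence question of VKM for an explicit first-order method. Proofs are collected in the appendix.

## 2 Background

**Measures and entropy.** Throughout, $d\ge2$, $B_r$ is the closed centered ball of radius $r$, and $\gamma,\gamma_1$ are the standard Gaussians on $\mathbb R^d$ and $\mathbb R$. We identify an absolutely continuous measure with its density. The set of probability measures on $\mathbb R^d$ with finite second moment is $\mathcal P_2$. We write $H(\mu)=\int\mu\log\mu$ for the entropy and $\mathrm{KL}$ for the relative entropy.

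Let $\mu_\theta$ be the image of $\mu$ under $x\mapsto x\cdot\theta$, and $d\theta$ the uniform probability on $\mathbb S^{d-1}$. Set
$$\mathrm{SW}_2^2(\mu,\rho)=\int \mathrm W_2^2(\mu_\theta,\rho_\theta)\,d\theta,\qquad D(\mu|\rho)=\int\mathrm{KL}(\mu_\theta|\rho_\theta)\,d\theta .$$
We have $\mathrm{SW}_2\le \mathrm W_2$ and $D\le\mathrm{KL}$. The distances $\mathrm{SW}_2$ and $\mathrm W_2$ define the same topology on $\mathcal P_2$ (Bayraktar and Guo, 2021).

**1D optimal transport.** Let $F_\nu$ denote the distribution function of a measure $\nu$ on $\mathbb R$, and let $Q_\theta=F_{\rho_\theta}^{-1}$. Define $T_\theta(s)$ as the mean of $Q_\theta$ over $[F_{\mu_\theta}(s-),F_{\mu_\theta}(s)]$. If $\mu_\theta$ has no atoms, this is the optimal map $Q_\theta\circ F_{\mu_\theta}$. The displacements and the velocity are
$$u_\theta(s)=T_\theta(s)-s,\qquad v_\mu(x)=\int u_\theta(x\cdot\theta)\,\theta\,d\theta .$$
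Our $v_\mu$ is the opposite of the field in VKM. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and call $\mu$ *critical* if $\|v_\mu\|_\mu=0$. Every Lagrangian critical point is critical in this sense (VKM, Corollary 4.8).

**Gradient descent.** For a step $\tau\in(0,d]$, we study the iteration
$$\mu^{k+1}=\mathsf S_\rho(\mu^k),\qquad \mathsf S_\rho(\mu)=(\mathrm{Id}+\tau v_\mu)_\#\mu. \tag{1}$$
Let $\mu_X=\frac1N\sum_i\delta_{X_i}$ and $F(X)=\frac12\mathrm{SW}_2^2(\mu_X,\rho)$. On clouds of distinct points, (1) is exactly $X\leftarrow X-N\tau\nabla F(X)$ (VKM, Propositions 3.1 and B.9). The value $\tau=d$ is the step recommended there. By VKM, Proposition 4.7(b), for all $\mu,\rho\in\mathcal P_2$,
$$\mathrm{SW}_2^2(\mathsf S_\rho(\mu),\rho)\le \mathrm{SW}_2^2(\mu,\rho)-\tau\|v_\mu\|_\mu^2. \tag{2}$$
The continuous-time version of (1) is the SW flow $\partial_t\mu_t+\operatorname{div}(\mu_tv_{\mu_t})=0$.

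## 3 Sliced-Wasserstein dynamics near the target

### 3.1 A basin of attraction

**Definition 3.1.** A probability density $\rho=p\gamma$ is *admissible* if $p$ is smooth, positive, and constant outside a compact set.

For example, $(1-a)\nu+a\gamma$ is admissible for every smooth compactly supported density $\nu$ and every $a\in(0,1]$. Admissible densities are thus dense in $\mathcal P_2$, and need not be close to $\gamma$.

**Theorem 3.2 (Local convergence).** *Let $\rho$ be admissible. There exist $\varepsilon_\rho,C_\rho>0$ such that the following holds for every $\tau\in(0,d]$ and every $\mu^0\in\mathcal P_2$ with $H(\mu^0)<\infty$ and $\mathrm{SW}_2(\mu^0,\rho)\le\varepsilon_\rho$.*

*(a) The iterates (1) satisfy, for all $k\ge1$,*
$$\mathrm{SW}_2^2(\mu^k,\rho)\le \frac{C_\rho\,\mathrm{KL}(\mu^0|\rho)}{k\tau},\qquad \mathrm{KL}(\mu^k|\rho)\le C_\rho\,\mathrm{KL}(\mu^0|\rho).$$

*(b) Let $\mu_N^k$ be the iterates started from $N$-point clouds $\mu^0_N$ that converge to $\mu^0$ in $\mathrm W_2$, as independent samples do almost surely. Then*
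$$\limsup_{N\to\infty}\ \sup_{j\ge k}\ \mathrm{SW}_2^2(\mu_N^j,\rho)\le \frac{C_\rho\,\mathrm{KL}(\mu^0|\rho)}{k\tau}.$$
*In particular, $\mathrm W_2(\mu_N^{k_N},\rho)\to0$ for every sequence $k_N\to\infty$.*

*(c) The SW flow has a distributional solution starting from $\mu^0$, obtained as a limit of (1), which satisfies the bounds of (a) with $t$ in place of $k\tau$.*

Only the loss has to be small. The initial density may be unbounded, may vanish on open sets, and may have arbitrarily large entropy. Some assumption on $\mu^0$ is necessary, since optimal $N$-point clouds are fixed by (1). The proof is in Appendix B.4.

### 3.2 Technical tools for Theorem 3.2

Section 5 requires quantitative estimates, so we track constants. Put $m=2d+2$. For $\Lambda\ge e$, set
$$R=\sqrt{\log\Lambda},\qquad L=\sqrt d\,R+1,\qquad \Omega=\mathbb S^{d-1}\times[-L,L].$$
Let $\mathcal A_\Lambda$ be the set of admissible $\rho=p\gamma$ such that $p\ge1/\Lambda$, $\|p\|_{C^{m+1}}\le\Lambda$, and $p$ is constant outside $B_R$. These sets are convex, increase with $\Lambda$, and exhaust the admissible densities.

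The letter $C$ denotes a constant depending only on $d$, and $M$ denotes a number of the form $\Lambda^C$. Both may change from line to line. A hypothesis such as $\delta\le1/M$ is understood with a sufficiently large exponent. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega,d\theta\,ds)$. When $\mu$ and $\rho$ are clear, we abbreviate $\delta=\mathrm{SW}_2(\mu,\rho)$, $D=D(\mu|\rho)$ and $v=v_\mu$.

For $\mu\in\mathcal P_2$ with $D<\infty$, define the entropy production
$$\mathcal I(\mu)=\int\big(H(\mu_\theta)-H(\rho_\theta)\big)\,d\theta+\int v\cdot\nabla\log\rho\,d\mu .$$

**Proposition 3.3.** *If $\rho\in\mathcal A_\Lambda$, $\mu\in\mathcal P_2$ and $H(\mu)<\infty$, then*
$$\mathrm{KL}(\mathsf S_\rho(\mu)|\rho)\le \mathrm{KL}(\mu|\rho)-\tau\,\mathcal I(\mu)+M\tau^2\|v\|_\mu^2 .$$

For $\rho=\gamma$ one finds $\mathcal I=D+\delta^2/2$. This positivity is the mechanism behind the Gaussian results of Pitié et al. (2007) and Cozzi and Santambrogio (2025). It holds because $\theta\cdot\nabla\log\gamma(x)$ depends only on $x\cdot\theta$. For other targets, $\mathcal I$ involves *weighted* projections of $\mu-\rho$. The next estimate controls them by the unweighted ones, with no loss of derivatives. Write $\mathcal Bg(x)=\int g(\theta,x\cdot\theta)\,d\theta$.

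**Proposition 3.4.** *Let $\rho\in\mathcal A_\Lambda$ and $D<\infty$. For every smooth $f$ supported in $B_L$ and every bounded measurable $g$ on $\Omega$,*
$$\Big|\int f\,\mathcal Bg\;d(\mu-\rho)\Big|\le M\|f\|_{C^m}\big(\|g\|_2D^{1/2}+\|g\|_\infty D\big).$$

The proof makes explicit a classical principle: conjugating a multiplication by the Radon transform gives an operator of order zero (Guillemin and Sternberg, 1977). The estimate leads to our replacement for a Łojasiewicz inequality.

**Proposition 3.5.** *Let $\rho\in\mathcal A_\Lambda$. The following hold for all $\mu\in\mathcal P_2$ with $D<\infty$.*

*(a) If $\delta\le1/M$, then $\mathcal I(\mu)\ge\frac34D-M\|u\|_2^2$.*

*(b) There exist $\varepsilon_\rho,A_\rho>0$, depending only on $\rho$, such that $\delta\le\varepsilon_\rho$ implies*
$$\mathcal I(\mu)\ge\tfrac12D-A_\rho\|v\|_\mu^2 .$$

By (2) and Proposition 3.3, a combination of $\mathrm{KL}$ and $\mathrm{SW}_2^2$ is then a strict Lyapunov function on the sublevel set. The three propositions are proved in Appendices B.1–B.3.

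Commutator estimates, and sums of a relative entropy and an energy, play related roles in mean-field limits (Serfaty, 2020; Bresch et al., 2019). For kernel discrepancies on the torus, local convergence was proved by Chizat et al. (2026).

## 4 Local minimizers: an energy gap

Proposition 3.5(b) says that every critical point near $\rho$, other than $\rho$, has projections whose mean entropy $H$ is strictly larger than that of $\rho$. Second-order information gives the opposite inequality.

**Proposition 4.1.** *Let $\rho$ be admissible. The empirical measures of any sequence of local minimizers of $F$ with $N\to\infty$ are relatively compact for $\mathrm W_2$. Let $\mu$ be one of their limit points, or an absolutely continuous critical point. Then $\mu$ is critical, almost every $\mu_\theta$ has a density, and*
$$\iint\frac{\mu_\theta(s)}{\rho_\theta(T_\theta(s))}\,d\mu_\theta(s)\,d\theta\le1. \tag{3}$$

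For limits of local minimizers, (3) is a weighted refinement of the Riesz energy bound of Vauthier (2026, Proposition 5.14). It yields the following result.

**Theorem 4.2 (Energy gap).** *Let $\rho$ be admissible.*

*(a) There is a sequence $\varepsilon_N\to0$ such that every local minimizer $X\in(\mathbb R^d)^N$ of $F$ satisfies*
$$\mathrm W_2(\mu_X,\rho)\le\varepsilon_N\qquad\text{or}\qquad \mathrm{SW}_2(\mu_X,\rho)>\varepsilon_\rho .$$

*(b) The only absolutely continuous critical point with $\mathrm{SW}_2(\mu,\rho)\le\varepsilon_\rho$ is $\rho$.*

Below a level that does not depend on $N$, all local minima are therefore asymptotically global. Both statements of this section are proved in Appendix B.5.

## 5 Global convergence by annealing

We now start from Gaussian noise and move the target gradually, an idea familiar from sampling (Neal, 2001). Given a density $\rho^\star$ and an integer $K$, define
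$$\rho^k=\Big(1-\frac kK\Big)\gamma+\frac kK\rho^\star,\qquad \mu^0=\gamma,\qquad \mu^{k+1}=\mathsf S_{\rho^{k+1}}(\mu^k)\quad(0\le k<K). \tag{4}$$

**Proposition 5.1.** *Let $\rho^\star\in\mathcal A_\Lambda$ be equal to $\gamma$ outside $B_R$, and let $\tau\in(0,d]$. If $K\tau\ge M$, then for all $k\le K$,*
$$\mathrm{SW}_2^2(\mu^k,\rho^k)\le\frac M{K\tau},\qquad \mathrm{KL}(\mu^k|\rho^k)\le M .$$

The constants are polynomial in $\Lambda$. In particular, the proof (Appendix B.6) does not use the non-explicit threshold $\varepsilon_\rho$.

For an arbitrary target $\rho$, choose a smooth compactly supported density $\nu$ close to $\rho$, and a cutoff $\chi\in C_c^\infty$ with $0\le\chi<1$. Set
$$\rho^\star=(1-\chi)\gamma+\Big(\int\chi\,d\gamma\Big)\nu. \tag{5}$$
To sample $\rho^k$, one draws $Z\sim\gamma$ and, with probability $\chi(Z)k/K$, replaces it by a sample of $\nu$. We call *annealed descent* the scheme (4), followed by ordinary descent $\mu^{k+1}=\mathsf S_\rho(\mu^k)$ for $k\ge K$. We write $\mu_N^k$ for the same scheme started from $N$ independent samples of $\gamma$.

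**Theorem 5.2 (Global convergence).** *Let $\rho\in\mathcal P_2$ and $\varepsilon\in(0,\frac12]$. There exist $\nu,\chi$ and $t_0<\infty$ such that, for all $\tau\in(0,d]$ and $K\ge t_0/\tau$, annealed descent satisfies*
$$\sup_{k\ge K}\mathrm{SW}_2(\mu^k,\rho)\le\varepsilon,\qquad \limsup_{N\to\infty}\ \sup_{k\ge K}\mathrm{SW}_2(\mu^k_N,\rho)\le\varepsilon\quad\text{a.s.}$$
*Moreover:*

*(a) If $\rho$ is supported in $B_1$, one can take $t_0=\varepsilon^{-C(d)}$ and $\nu$ a mollification of $\rho$. The mollifier and $\chi$ depend only on $d$ and $\varepsilon$.*

*(b) If $\rho$ is admissible and $\varepsilon\le\varepsilon_\rho$, then $\mathrm{SW}_2^2(\mu^k,\rho)=O(1/k)$. Almost surely, $\mathrm W_2(\mu_N^{k_N},\rho)\to0$ for every sequence $k_N\to\infty$.*

The proof is in Appendix B.7. Part (a) assumes no regularity, so it covers empirical measures and measures on manifolds. The number of steps does not depend on $N$.

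**Remark 5.3.** Part (a) also gives polynomial complexity in $\mathrm W_2$. Indeed, if $\rho$ is supported in $B_1$, then $\int(|x|-2)_+^2\,d\mu\le C\delta^2$, as one sees from the directions with $|x\cdot\theta|\ge|x|/2$. Project $\mu$ onto $B_2$ and use the inequality $\mathrm W_2^2\le C\,\mathrm{SW}_2^{1/(d+1)}$, valid for measures on $B_2$ (Bonnotte, 2013, Theorem 5.1.5). This gives $\mathrm W_2(\mu,\rho)\le C\delta^{1/(2d+2)}$ for $\delta\le1$.

## 6 Conclusion

Spurious local minima of the SW loss stay a positive distance away from every admissible target as $N\to\infty$. A linear annealing of the target avoids the traps for all targets in $\mathcal P_2$, up to any prescribed accuracy.

Several limitations remain. Theorems 3.2 and 4.2 require exactly Gaussian tails, and $\varepsilon_\rho$ comes from a compactness argument. The exponent in Theorem 5.2 depends on the dimension, and we give no rate in $N$. It would be interesting to know whether polynomially many particles suffice, and whether the path (4) can be replaced by the Gaussian convolutions used in diffusion models.

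## A Some useful results

### A.1 Continuity of the velocity

**Lemma A.1.** *Let $\rho\in\mathcal P_2$. Suppose $Y_n\sim\mu_n$ converges in $L^2$ to $Y\sim\mu$, where $\mu$ has no atoms. Then $v_{\mu_n}(Y_n)\to v_\mu(Y)$ in $L^2$. In particular, $\mathsf S_\rho$ is $\mathrm W_2$-continuous at $\mu$.*

*Proof.* Almost every $\mu_\theta$ is atomless (VKM, Proposition A.1). Fix such a $\theta$. Conditionally on $(Y_n,Y)$, draw $U_n$ uniformly between the left and right limits of $F_{\mu_{n,\theta}}$ at $Y_n\cdot\theta$. Both $U_n$ and $U=F_{\mu_\theta}(Y\cdot\theta)$ are uniform on $[0,1]$. The distribution functions converge uniformly to a continuous limit, so $U_n\to U$ in probability.

Approximating $Q_\theta$ in $L^2(0,1)$ by continuous functions gives $Q_\theta(U_n)\to Q_\theta(U)$ in $L^2$. Taking conditional expectations gives $T_{n,\theta}(Y_n\cdot\theta)\to T_\theta(Y\cdot\theta)$ in $L^2$. These norms are bounded uniformly in $\theta$, so we can integrate. ∎

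### A.2 One-dimensional estimates

For bounded $f$, the Gibbs variational inequality and $\log y\le y-1$ give
$$\int f\,d(\nu-\pi)\le \mathrm{KL}(\nu|\pi)+\int(e^f-1-f)\,d\pi. \tag{6}$$
Apply this to $\pm\lambda f$, use $e^y-1-y\le y^2$ for $|y|\le1$, and optimize over $\lambda\le1/\sup|f|$. We obtain
$$\Big|\int f\,d(\nu-\pi)\Big|\le2\|f\|_{L^2(\pi)}\mathrm{KL}(\nu|\pi)^{1/2}+\sup|f|\;\mathrm{KL}(\nu|\pi). \tag{7}$$

If $\rho=p\gamma\in\mathcal A_\Lambda$, then $\rho_\theta=p_\theta\gamma_1$, where $p_\theta(s)$ is the Gaussian mean of $p$ on $\{x\cdot\theta=s\}$. Hence $\Lambda^{-1}\le p_\theta\le\Lambda$, and $p_\theta'$ vanishes outside $[-R,R]$. Also $\rho_\theta\le\Lambda$ and $|p_\theta'|+|\rho_\theta'|\le M$ on $\mathbb R$, while $\rho_\theta\ge1/M$ on $[-L-1,L+1]$. Put $G_\theta=F_{\mu_\theta}-F_{\rho_\theta}$.

**Lemma A.2.** *Let $\rho\in\mathcal A_\Lambda$, $\mu\in\mathcal P_2$ and $D<\infty$. Then $\delta^2\le MD$. If $\delta\le1/M$, then also:*

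*(a) $\|G\|_\infty+\|u\|_\infty\le M\delta^{1/(d+1)}\le1$. On $\Omega$, $|u|\le M|G|$ and $|G-\rho_\theta u|\le Mu^2$.*

*(b) $\|G\|_2^2+\|u\|_2^2+\int\big(\int_{-L}^L|u_\theta'|\,ds\big)^2d\theta\le MD$.*

*(c) $\iint_\Omega u^2\rho_\theta\,ds\,d\theta\le2\delta^2$. In particular, $\|u\|_2^2\le M\delta^2$.*

*Proof.* Since $\Lambda^{-1}\le p_\theta\le\Lambda$, the theorems of Holley and Stroock (1987) and Otto and Villani (2000) give $\mathrm W_2^2(\cdot,\rho_\theta)\le2\Lambda^2\mathrm{KL}(\cdot|\rho_\theta)$. This proves the first claim. Below, we discard the null set of directions for which $\mu_\theta$ has no density.

(a) The second moment of $\mu$ equals $d\,\mathrm{SW}_2^2(\mu,\delta_0)\le M$. The function $\omega(\theta)=\mathrm W_2(\mu_\theta,\rho_\theta)$ is therefore bounded by $M$ and $M$-Lipschitz. Integrating over a cap around its maximum gives $(\max\omega)^{d+1}\le M\delta^2$. Since $F_{\mu_\theta}$ is monotone and $F_{\rho_\theta}$ is $\Lambda$-Lipschitz,
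$$\sup|G_\theta|^2\le2\Lambda\int|G_\theta|\,ds=2\Lambda \mathrm W_1(\mu_\theta,\rho_\theta)\le2\Lambda\max\omega .$$
The claims on $u$ follow from $G_\theta(s)=\int_s^{s+u_\theta(s)}\rho_\theta$ and the bounds on $\rho_\theta$.

(b) On $\Omega$ we have $1+u_\theta'=\mu_\theta/(\rho_\theta\circ T_\theta)$, so $|u_\theta'|\le M(|\mu_\theta-\rho_\theta|+|G_\theta|)$. Conclude with Pinsker's inequality, $|G_\theta|^2\le\|\mu_\theta-\rho_\theta\|_{L^1}^2\le2\mathrm{KL}(\mu_\theta|\rho_\theta)$.

(c) Integrate the identity $(y-x)_+^2=2\iint\mathbf 1_{x\le s<t<y}\,ds\,dt$, and its mirror image, against the monotone coupling. This gives
$$\mathrm W_2^2(\mu_\theta,\rho_\theta)=2\int_{\mathbb R}\int_s^{T_\theta(s)}\big(F_{\rho_\theta}(T_\theta(s))-F_{\rho_\theta}(t)\big)\,dt\,ds .$$
The oriented inner integral is nonnegative. For $|s|\le L$, part (a) ensures that $\rho_\theta\ge\rho_\theta(s)/2$ between $s$ and $T_\theta(s)$. The inner integral is then at least $u_\theta(s)^2\rho_\theta(s)/4$. ∎

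## B Proofs

### B.1 Proof of Proposition 3.3

For an orthonormal basis $O=(\theta_1,\dots,\theta_d)$, consider the map $T_O(x)=\sum_iT_{\theta_i}(x\cdot\theta_i)\theta_i$ of Pitié et al. (2007). It is monotone in each coordinate, hence is an optimal map from $\mu$ to its image. Averaging over the Haar measure gives
$$\mathrm{Id}+\tau v=\Big(1-\frac\tau d\Big)\mathrm{Id}+\frac\tau d\int T_O\,dO. \tag{8}$$
The map $T_O$ sends $\bigotimes_i\mu_{\theta_i}$ to $\bigotimes_i\rho_{\theta_i}$. Relative entropy decreases under pushforward, so
$$H(T_{O\#}\mu)-\sum_iH(\rho_{\theta_i})\le H(\mu)-\sum_iH(\mu_{\theta_i}).$$

The optimal maps issued from $\mu$ form a closed convex cone in $L^2(\mu)$. On this cone, $S\mapsto H(S_\#\mu)$ is lower semicontinuous. It is also convex, because entropy is convex along generalized geodesics (Ambrosio et al., 2008, Proposition 9.3.9). Jensen's inequality in (8) yields
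$$H(\mathsf S_\rho(\mu))\le H(\mu)-\tau\int\big(H(\mu_\theta)-H(\rho_\theta)\big)\,d\theta .$$
The Hessian of $\log\rho$ is bounded by $M$, so
$$-\int\log\rho\;d\mathsf S_\rho(\mu)\le-\int\log\rho\,d\mu-\tau\int v\cdot\nabla\log\rho\,d\mu+M\tau^2\|v\|_\mu^2 .$$
Add the last two inequalities. ∎

### B.2 Proof of Proposition 3.4

Normalize $\|f\|_{C^m}\le1$. The caps $\{\pm\theta_j\ge d^{-1/2}\}$ cover the sphere. After splitting $g$, and permuting or reflecting coordinates, we may assume that $g$ vanishes unless $\theta_d\ge d^{-1/2}$. Almost all projections of $\mu$ and $\rho$ have densities, so the left side of the claim is continuous under bounded a.e. convergence of $g$. We may therefore take $g$ smooth and compactly supported in $\{\theta_d>1/A\}\times(-L,L)$, where $A=2\sqrt d$.

We will construct a bounded function $\tilde g$ on $\mathbb S^{d-1}\times\mathbb R$ such that
$$f\,\mathcal Bg=\mathcal B\tilde g\ \text{ on }\mathbb R^d,\qquad \iint|\tilde g|^q\,d\rho_\theta\,d\theta\le(Mq\|g\|_q)^q\quad(q\ge2). \tag{9}$$

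**Step 1: affine coordinates.** Write $x=(x',x_d)$ and $\langle a\rangle=(1+|a|^2)^{1/2}$. Parametrize the upper hemisphere by $\theta(a)=(a,1)/\langle a\rangle$ with $a\in\mathbb R^{d-1}$, so that $d\theta=c_d\langle a\rangle^{-d}da$. Set
$$\phi(a,t)=c_d\langle a\rangle^{-d}g\big(\theta(a),t/\langle a\rangle\big). \tag{10}$$
Then $\phi\in C_c^\infty$ vanishes for $|a|\ge A$, and
$$\mathcal Bg(x)=\mathcal R\phi(x):=\int\phi(a,a\cdot x'+x_d)\,da .$$
Fourier inversion gives the slice formula
$$\mathcal R\phi(x)=\frac1{2\pi}\int_{\mathbb R}\hat\phi(-\omega x',\omega)\,e^{i\omega x_d}\,d\omega. \tag{11}$$

**Step 2: multiplication by a function of $x'$.** Let $c$ be smooth and supported in $\{|x'|\le L\}$. Let $\mathcal M_c$ be the Fourier multiplier with symbol $(\alpha,\omega)\mapsto c(-\alpha/\omega)$, extended by zero at $\omega=0$. This symbol is homogeneous of degree zero and smooth away from the origin. On the unit sphere, its derivatives up to order $d+1$ are bounded by $M\|c\|_{C^{d+1}}$. Consequently, for $q\ge2$,
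$$\|\mathcal M_c\phi\|_{L^q}\le Mq\|c\|_{C^{d+1}}\|\phi\|_{L^q},\qquad |\mathcal M_c\phi(y)|\le\frac{M\|c\|_{C^{d+1}}\|\phi\|_{L^1}}{\operatorname{dist}(y,\operatorname{spt}\phi)^{d}}. \tag{12}$$
The first bound is Mikhlin's theorem (Grafakos, 2014, Theorem 6.2.7). For the second, the part of the symbol at frequency $2^j$ has a kernel bounded by $M\|c\|_{C^{d+1}}2^{jd}\min(1,|2^jy|^{-d-1})$, and one sums over $j\in\mathbb Z$ (Stein, 1993, VI.4.4).

Formula (11) also holds for $\mathcal M_c\phi$. To see this, insert $e^{-r|a|^2}$ in the integral defining $\mathcal R$ and let $r\to0$. Dominated convergence applies on both sides, because $\mathcal M_c\phi=O(\langle a\rangle^{-d})$, and its Fourier transform is bounded, rapidly decreasing and continuous off the origin. Hence
$$c(x')\,\mathcal R\phi(x)=\mathcal R(\mathcal M_c\phi)(x).$$

**Step 3: multiplication by $f$.** Let $\chi_0\in C_c^\infty(\mathbb R^{d-1})$ equal $1$ on $\{|a|\le A\}$, and put $e_z(a,t)=e^{iz\cdot(a,t)}$. Fourier inversion in $(a,t)$ gives
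$$\chi_0(a)f(x',t-a\cdot x')=\int_{\mathbb R^d} e_z(a,t)\,c_z(x')\,dz .$$
Each $c_z$ is supported in $\{|x'|\le L\}$. Since $m=2d+2$, integration by parts gives $\|c_z\|_{C^{d+1}}\le M\langle z\rangle^{-d-1}$. By Step 2,
$$f\,\mathcal R\phi=\int c_z\,\mathcal R(e_z\phi)\,dz=\mathcal R\tilde\phi,\qquad \tilde\phi=\operatorname{Re}\int\mathcal M_{c_z}(e_z\phi)\,dz .$$
Fubini's theorem is justified by (12) and by $|\mathcal M_{c_z}(e_z\phi)|\le\sup|c_z|\,\|\hat\phi\|_{L^1}$.

Let $\tilde g$ correspond to $\tilde\phi$ through (10), and let it vanish on the lower hemisphere. It is bounded, and $f\,\mathcal Bg=\mathcal B\tilde g$. For $|a|\le2A$, the integral bound in (9) follows from the first estimate in (12) and $\rho_\theta\le\Lambda$. For $|a|>2A$, the second estimate gives $|\tilde g|\le M\|g\|_1\le M\|g\|_q$. This proves (9).

**Step 4: conclusion.** Use $\|g\|_q^q\le\|g\|_\infty^{q-2}\|g\|_2^2$ and $q^q\le e^qq!$. For $|\lambda|\le1/(M\|g\|_\infty)$, summing the exponential series gives
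$$\iint(e^{\lambda\tilde g}-1-\lambda\tilde g)\,d\rho_\theta\,d\theta\le M\lambda^2\|g\|_2^2 .$$
Apply (6) in each direction and integrate. For such $\lambda>0$,
$$\Big|\int f\,\mathcal Bg\,d(\mu-\rho)\Big|\le\frac D\lambda+M\lambda\|g\|_2^2 .$$
Take $\lambda=\min\{D^{1/2}/\|g\|_2,\ 1/(M\|g\|_\infty)\}$. The cases $D=0$ and $g=0$ are trivial. ∎

Now suppose that $\delta\le1/M$. By Lemma A.2, $v$ is defined and bounded on all of $B_L$. Taking $g=\theta_ju$ for $j=1,\dots,d$, we obtain for every smooth vector field $\xi$ supported in $B_L$
$$\Big|\int v\cdot\xi\,d(\mu-\rho)\Big|\le M\|\xi\|_{C^m}\big(\|u\|_2D^{1/2}+\|u\|_\infty D\big)\le M\|\xi\|_{C^m}D. \tag{13}$$

### B.3 Proof of Proposition 3.5

**Proof of (a).** Start from
$$H(\mu_\theta)-H(\rho_\theta)=\mathrm{KL}(\mu_\theta|\rho_\theta)+\int\log\rho_\theta\,d(\mu_\theta-\rho_\theta),$$
and write $\rho=p\gamma$ and $\rho_\theta=p_\theta\gamma_1$. The Gaussian factors contribute to $\mathcal I$ the amount
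$$\iint\Big(\frac{T_\theta(s)^2-s^2}2-s\,u_\theta(s)\Big)d\mu_\theta\,d\theta=\frac{\delta^2}2 .$$
For the other factors, integration by parts and Fubini's theorem give
$$\int\log p_\theta\,d(\mu_\theta-\rho_\theta)=-\int(\log p_\theta)'G_\theta\,ds,\qquad \int v\cdot\nabla\log p\,d\rho=\iint_\Omega(\log p_\theta)'\rho_\theta u .$$
Therefore
$$\mathcal I(\mu)=D+\frac{\delta^2}2-\iint_\Omega(\log p_\theta)'(G-\rho_\theta u)+\int v\cdot\nabla\log p\;d(\mu-\rho).$$
By Lemma A.2(a), the third term is at most $M\|u\|_2^2$ in absolute value. By (13), Young's inequality and the smallness of $\|u\|_\infty$, the fourth is at most $\frac14D+M\|u\|_2^2$ in absolute value. This proves (a).

**Proof of (b).** Fix $\eta>0$. By (a) and $|u|\le M|G|$, it suffices to find $A$ such that
$$\|G\|_2^2\le\eta D+A\|v\|_\mu^2$$
whenever $\delta$ is small enough. Suppose this fails. Then there are measures $\mu_n$ with $\delta_n\to0$ and $\|G_n\|_2^2>\eta D_n+n\|v_n\|_{\mu_n}^2$. Put $\epsilon_n=D_n^{1/2}>0$. Lemma A.2 gives
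$$\epsilon_n\to0,\qquad \|v_n\|_{\mu_n}=o(\epsilon_n),\qquad \|G_n\|_\infty=O(\epsilon_n^{1/(d+1)}).$$
Since $\rho\in\mathcal A_{\Lambda'}$ for all $\Lambda'\ge\Lambda$, Lemma A.2 and (13) apply on any fixed bounded window once $n$ is large. Define
$$\ell_n=\log(1/\epsilon_n),\qquad \sigma_n=\frac{\mu_n-\rho}{\epsilon_n},\qquad k_n(\theta)=\frac{\mathrm{KL}(\mu_{n,\theta}|\rho_\theta)}{\epsilon_n^2},$$
so that $\int k_n\,d\theta=1$. We show that $G_n/\epsilon_n$ converges strongly, and then that its limit is zero.

**Step 1: moments.** By (6), $\mu_{n,\theta}(E)\le\epsilon_n^2k_n(\theta)+2\rho_\theta(E)$ for every Borel set $E$. For each $x$, a fixed proportion of directions satisfy $|x\cdot\theta|\ge|x|/2$. Taking $E=\{|s|>\ell_n/2\}$, we deduce that $(\mu_n+\rho)(|x|>\ell_n)=O(\epsilon_n^2)$.

Let $(h_j)_{j\ge0}$ be the orthonormal Hermite polynomials of $L^2(\gamma_1)$. Let $\mathcal H_j$ be the space of homogeneous polynomials of degree $j$, restricted to the sphere. Set
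$$q_{n,j}(\theta)=\int h_j(x\cdot\theta)\,\mathbf 1_{|x\cdot\theta|\le\ell_n}\,d\sigma_n(x).$$
Uniformly in $\theta$, this differs by $O(\ell_n^j\epsilon_n)=o(1)$ from $\int_{|x|\le\ell_n}h_j(x\cdot\theta)\,d\sigma_n$. The latter function belongs to $\mathcal H_j$, because $h_j$ has the parity of $j$ and $|\theta|=1$.

Apply (7) to truncated linear combinations of $h_0,\dots,h_J$ of unit norm. For each fixed $J$,
$$\Big(\sum_{j\le J}q_{n,j}^2\Big)^{1/2}\le2(\Lambda k_n)^{1/2}+O(\ell_n^J\epsilon_n)\,k_n. \tag{14}$$
Thus $q_{n,j}$ is bounded in $L^1(d\theta)$. Since $\mathcal H_j$ has finite dimension, along a subsequence $q_{n,j}\to q_j\in\mathcal H_j$ uniformly, for every $j$. We have $q_0=0$, since $\sigma_n$ has total mass zero. By (14), $\sum_jq_j^2\le4\Lambda\liminf_n k_n$ pointwise. Fatou's lemma gives $\sum_j\int q_j^2\,d\theta\le4\Lambda$.

**Step 2: strong convergence.** Expand $\mathbf 1_{(-\infty,s]}=\sum_ja_j(s)h_j$ in $L^2(\gamma_1)$. For $j\ge1$ we have $a_j=-j^{-1/2}h_{j-1}\gamma_1$. Define $G_\infty$ by
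$$\frac{G_\infty(\theta,s)}{\gamma_1(s)}=-\sum_{j\ge1}j^{-1/2}q_j(\theta)h_{j-1}(s). \tag{15}$$
The series converges in $L^2(d\theta\otimes\gamma_1)$. We claim that $G_n/\epsilon_n\to G_\infty$ in $L^2(\mathbb S^{d-1}\times I)$ for every bounded interval $I$.

Fix $J$, and put $r_J(s)^2=\sum_{j>J}a_j(s)^2\le1$. Let $E_n=\{\theta:\epsilon_n^2k_n(\theta)\le\ell_n^{-2J-2}\}$. The function
$$\mathbf 1_{(-\infty,s]}-\mathbf 1_{[-\ell_n,\ell_n]}\sum_{j\le J}a_j(s)h_j$$
has $L^2(\gamma_1)$ norm at most $r_J(s)+o(1)$, and is bounded by $O(\ell_n^J)$. For $\theta\in E_n$, inequality (7) therefore gives
$$\Big|\frac{G_n}{\epsilon_n}-\sum_{j\le J}a_jq_{n,j}\Big|\le\big(2\Lambda^{1/2}r_J+o(1)\big)k_n^{1/2}.$$
For $\theta\notin E_n$, we instead have $|G_n|/\epsilon_n\le|G_n|\,\ell_n^{J+1}k_n^{1/2}=o(1)\,k_n^{1/2}$. The complement of $E_n$ has measure at most $\epsilon_n^2\ell_n^{2J+2}=o(1)$, and the finite sum is uniformly bounded. Hence
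$$\limsup_n\Big\|\frac{G_n}{\epsilon_n}-\sum_{j\le J}a_jq_j\Big\|_{L^2(\mathbb S^{d-1}\times I)}\le2\Lambda^{1/2}\|r_J\|_{L^2(I)} .$$
Letting $J\to\infty$ proves the claim. In particular, $\|G_\infty\|_2^2\ge\eta$.

**Step 3: the limit vanishes.** Put $w=G_\infty/\rho_\theta$, which belongs to $L^2(d\theta\otimes\gamma_1)$. By Lemma A.2(a), $u_n/\epsilon_n\to w$ in $L^2$ on bounded windows. For every $\xi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, (13) gives
$$\Big|\int v_n\cdot\xi\,d\rho\Big|\le\sup|\xi|\,\|v_n\|_{\mu_n}+O(\epsilon_n^2)=o(\epsilon_n).$$
The field $x\mapsto\int w(\theta,x\cdot\theta)\,\theta\,d\theta$, which lies in $L^2(\gamma)$, therefore vanishes almost everywhere.

Test it in $L^2(\gamma)$ against $h_{j-1}(x\cdot e)\,e$, where $e$ is a unit vector. For $Z\sim\gamma$, Mehler's formula states that $\mathbb E[h_{j-1}(Z\cdot e)\mid Z\cdot\theta=s]=(e\cdot\theta)^{j-1}h_{j-1}(s)$. Thus
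$$\iint w(\theta,s)\,(e\cdot\theta)^jh_{j-1}(s)\,d\gamma_1(s)\,d\theta=0 .$$
The functions $(e\cdot\theta)^j$ span $\mathcal H_j$, so $w$ is orthogonal to every term of (15). It follows that $\iint G_\infty^2/\rho_\theta\,ds\,d\theta=0$, which contradicts Step 2. ∎

### B.4 Proof of Theorem 3.2

(a) Take $\varepsilon_\rho$ from Proposition 3.5. By (2), $\delta_k=\mathrm{SW}_2(\mu^k,\rho)$ is nonincreasing, so it stays below $\varepsilon_\rho$. With $A=A_\rho+Md$, Propositions 3.3 and 3.5(b), together with (2), give
$$\mathrm{KL}(\mu^{k+1}|\rho)+A\delta_{k+1}^2+\frac\tau2D(\mu^k|\rho)\le \mathrm{KL}(\mu^k|\rho)+A\delta_k^2 .$$
Sum over $k$. Both bounds follow from $\delta_k^2\le MD(\mu^k|\rho)$, the monotonicity of $\delta_k$, and $\delta_0^2\le M\,\mathrm{KL}(\mu^0|\rho)$.

(b) Every $\mu^k$ has finite entropy, hence no atoms. By Lemma A.1, $\mu_N^k\to\mu^k$ in $\mathrm W_2$ for each fixed $k$. By (2), the loss of the particle system does not increase after step $k$.

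(c) Since $\|v_{\mu^k}\|_{\mu^k}\le\delta_k$, we have $\mathrm W_2(\mu^j,\mu^k)\le\varepsilon_\rho|k-j|\tau$. Apply Jensen's inequality to
$$x+\tau v(x)=\Big(1-\frac\tau d\Big)x+\frac\tau d\int d\,T_\theta(x\cdot\theta)\,\theta\,d\theta .$$
By induction, for every $r>0$,
$$\int(|x|-r)_+^2\,d\mu^k\le\max\Big\{\int(|x|-r)_+^2\,d\mu^0,\ \iint(d|s|-r)_+^2\,d\rho_\theta\,d\theta\Big\}.$$
All iterates thus lie in a $\mathrm W_2$-compact set independent of $\tau$. Along a sequence $\tau\to0$, the curves $t\mapsto\mu^{\lfloor t/\tau\rfloor}$ converge locally uniformly to a Lipschitz curve $(\mu_t)$. It inherits the bounds of (a) by lower semicontinuity, so every $\mu_t$ is atomless. For $f\in C_c^\infty$,
$$\int f\,d(\mu^{k+1}-\mu^k)=\tau\int\nabla f\cdot v_{\mu^k}\,d\mu^k+O(\tau^2).$$
Sum over $k$ and pass to the limit using Lemma A.1 and dominated convergence. This gives the flow equation. ∎

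### B.5 Proofs of Proposition 4.1 and Theorem 4.2

Let $\rho\in\mathcal A_\Lambda$. Set $Q_\theta'(0)=Q_\theta'(1)=\infty$. Then $Q'_\theta=1/(\rho_\theta\circ Q_\theta)$ is jointly continuous from $\mathbb S^{d-1}\times[0,1]$ to $[1/\Lambda,\infty]$.

**Step 1: a second-order condition.** For a bounded continuous $w\ge0$ on $\mathbb S^{d-1}\times\mathbb R$, define
$$\Gamma_w^r(x,y)=\frac1{2r}\int w(\theta,y\cdot\theta)\,\mathbf 1_{|(x-y)\cdot\theta|\le r}\,d\theta\le\frac{C\sup w}{|x-y|}.$$
For $x\ne y$, this converges as $r\to0$ to a function $\Gamma_w(x,y)$, continuous off the diagonal. Up to a positive dimensional factor, $\Gamma_w(x,y)$ is $|x-y|^{-1}$ times the mean of $w(\theta,y\cdot\theta)$ over $\theta\perp x-y$.

Call $w$ a *minorant* for a cloud $X$ if $w(\theta,s)\le Q_\theta'(t)$ for all $t\in[0,1]$ such that
$$F_{(\mu_X)_\theta}(s-)-\tfrac1N\le t\le F_{(\mu_X)_\theta}(s)+\tfrac1N .$$
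The constant $1/\Lambda$ is always a minorant.

Let $X$ be a local minimizer and fix $i$. Let $y_1^\theta\le\dots\le y_{N-1}^\theta$ be the projections of the other particles, and put $b_{\theta,k}=N\int_{(k-1)/N}^{k/N}Q_\theta$. As a function of the position $x$ of particle $i$, the quantity $NF$ equals, up to a constant,
$$V(x)=\frac{|x|^2}{2d}-\int\Big(b_{\theta,1}\,x\cdot\theta+\sum_{k<N}(b_{\theta,k+1}-b_{\theta,k})(x\cdot\theta-y_k^\theta)_+\Big)d\theta .$$
The number $N(b_{\theta,k+1}-b_{\theta,k})$ is a weighted mean of $Q_\theta'$ over $(\frac{k-1}N,\frac{k+1}N)$. It is therefore at least $w(\theta,y_k^\theta)$ for every minorant $w$. In the sense of distributions,
$$\Delta V\le1-\frac1N\sum_{j\ne i}\Gamma_w(\cdot,X_j).$$
A continuous function cannot have a local minimum in an open set where its Laplacian is bounded above by a negative constant. Taking $w=1/\Lambda$ shows that the particles are distinct. It then follows that, for every minorant $w$ and every $i$,
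$$\frac1N\sum_{j\ne i}\Gamma_w(X_i,X_j)\le1. \tag{16}$$

**Step 2: passage to the limit.** Since the particles are distinct, $\nabla F(X)=0$. This reads $X_i=d\int T_\theta(X_i\cdot\theta)\,\theta\,d\theta$. By Jensen's inequality, the fourth moment of $\mu_X$ is bounded independently of $N$, which proves relative compactness.

Let $\mu_{X^N}\to\mu$ along a subsequence. Average (16) over $i$ with $w=1/\Lambda$, truncate the kernel, and let $N\to\infty$. This gives $\iint|x-y|^{-1}d\mu\,d\mu<\infty$. Hence $\mu$ is atomless, and it is critical by Lemma A.1.

If $w$ is a minorant for all large $N$, then (16) and lower semicontinuity give $\iint\Gamma_w\,d\mu\,d\mu\le1$. By dominated convergence,
$$\lim_{r\to0}\iint w(\theta,s)\frac{\mu_\theta([s-r,s+r])}{2r}\,d\mu_\theta(s)\,d\theta\le1 .$$
The ratio tends to $+\infty$ almost everywhere for the singular part of $\mu_\theta$, and to the density almost everywhere for its absolutely continuous part. Fatou's lemma with $w=1/\Lambda$ shows that almost every $\mu_\theta$ has a density. For general $w$ it gives
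$$\iint w(\theta,s)\,\mu_\theta(s)^2\,ds\,d\theta\le1. \tag{17}$$

Now define
$$w_*(\theta,s)=\min\{Q_\theta'(t):F_{\mu_\theta}(s-)\le t\le F_{\mu_\theta}(s)\}.$$
By the portmanteau theorem, the constraint on $t$ is closed under joint convergence of $(\theta,s,t)$ and weak convergence of the measure. This remains true with a vanishing error in the inequalities. Hence $w_*$ is lower semicontinuous.

For the same reason, every continuous compactly supported $w$ with $0\le w<w_*$ is a minorant for large $N$. Otherwise, a convergent sequence of violations would produce a point where $w\ge w_*$. Let such functions $w$ increase to $w_*$ in (17). Since $w_*=1/(\rho_\theta\circ T_\theta)$ for almost every $\theta$, we obtain (3).

**Step 3: absolutely continuous critical points.** Let $\mu$ be such a point. For $x,y$ in a set $E$ of full $\mu$-measure,
$$\frac{|x-y|^2}d=\int\big(T_\theta(x\cdot\theta)-T_\theta(y\cdot\theta)\big)\,(x-y)\cdot\theta\;d\theta ,$$
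and the integrand is nonnegative. For $\mu$-almost every $x$, the point $x$ is a Lebesgue density point of $E$, and $T_\theta$ is differentiable at $x\cdot\theta$ for almost every $\theta$.

Let $y\to x$ within $E$, with $(y-x)/|y-x|$ tending to a given unit vector $e$. Fatou's lemma gives $\int T_\theta'(x\cdot\theta)(e\cdot\theta)^2d\theta\le1/d$. Sum over an orthonormal basis and integrate against $\mu$. Since $T_\theta'=\mu_\theta/(\rho_\theta\circ T_\theta)$ holds $\mu_\theta$-almost everywhere, this is (3). Proposition 4.1 is proved. ∎

**Proof of Theorem 4.2.** Let $\mu$ be as in Proposition 4.1, with $\delta\le\varepsilon_\rho$. By (3), $\iint\mu_\theta^2\,ds\,d\theta\le\Lambda$, so $D<\infty$. Since $v=0$ and $\log y\le y-1$,
$$\mathcal I(\mu)=\iint\log\frac{\mu_\theta}{\rho_\theta\circ T_\theta}\,d\mu_\theta\,d\theta\le0 .$$
Proposition 3.5(b) gives $D=0$, so $\mu=\rho$. This proves (b). It also shows that $\rho$ is the only limit point of local minimizers with $\mathrm{SW}_2(\mu_X,\rho)\le\varepsilon_\rho$ and $N\to\infty$. By relative compactness, this proves (a). ∎

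### B.6 Proof of Proposition 5.1

Estimate (13) bounds smooth averages of $v$ by $M(\|v\|_\mu+D)$. To obtain polynomial constants, we need the coefficient of $D$ to be arbitrarily small.

**Lemma B.1.** *Let $\rho\in\mathcal A_\Lambda$, $D<\infty$, $\eta\in(0,1]$ and $\delta\le(\eta/\Lambda)^C$. For every smooth vector field $\xi$ supported in $B_{L-1}$,*
$$\Big|\int v\cdot\xi\,dx\Big|\le\|\xi\|_{C^m}\big(M\|v\|_\mu+\eta D\big).$$

*Proof.* For any smooth $\xi$ supported in $B_L$, put $\beta=\xi/\rho$. Then $\|\beta\|_{C^m}\le M\|\xi\|_{C^m}$ and
$$\int v\cdot\xi\,dx=\int v\cdot\beta\,d\mu-\int v\cdot\beta\,d(\mu-\rho). \tag{18}$$
By (13),
$$\Big|\int v\cdot\xi\,dx\Big|\le M\|\xi\|_{C^m}(\|v\|_\mu+D). \tag{19}$$

Now let $\xi$ be supported in $B_{L-1}$, with $\|\xi\|_{C^m}=1$. Let $\kappa_r$ be a standard mollifier supported in $B_r$, with $r\le1$. Put $v^r=v*\kappa_r$ on $B_{L-1}$. We split the last term of (18) according to $v=v^r+(v-v^r)$.

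Applying (19) to derivatives of $\kappa_r$ gives
$$\|v^r\|_{C^m(B_{L-1})}\le Mr^{-d-2m}(\|v\|_\mu+D).$$
Moreover, $|\int f\,d(\mu-\rho)|\le M\|f\|_{C^m}\delta$ for smooth $f$ supported in $B_L$. This follows from Fourier inversion in polar coordinates and $|\hat\mu(\omega\theta)-\hat\rho(\omega\theta)|\le|\omega|\,\mathrm W_2(\mu_\theta,\rho_\theta)$. Hence
$$\Big|\int v^r\cdot\beta\,d(\mu-\rho)\Big|\le Mr^{-d-2m}\,\delta\,(\|v\|_\mu+D).$$

On $B_{L-1}$ we have $v-v^r=\mathcal B(\theta g)$, where
$$g(\theta,s)=\mathbf 1_{|s|\le L-1}\int\big(u_\theta(s)-u_\theta(s-z\cdot\theta)\big)\kappa_r(z)\,dz .$$
Clearly $\|g\|_\infty\le2\|u\|_\infty$. Also $\int g(\theta,s)^2ds\le r\big(\int_{-L}^L|u_\theta'|\big)^2$, so $\|g\|_2^2\le MrD$ by Lemma A.2(b). Proposition 3.4 gives
$$\Big|\int(v-v^r)\cdot\beta\,d(\mu-\rho)\Big|\le M\big(r^{1/2}+\delta^{1/(d+1)}\big)D .$$
First choose $r$ so that $Mr^{1/2}=\eta/3$. Then take the exponent in $\delta\le(\eta/\Lambda)^C$ large enough that the other two coefficients of $D$ are at most $\eta/3$. ∎

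We now prove the proposition. All the $\rho^k$ belong to $\mathcal A_\Lambda$, and all the $\mu^k$ have finite entropy by Proposition 3.3. Put
$$\zeta=\rho^\star-\gamma,\qquad \delta_k=\mathrm{SW}_2(\mu^k,\rho^k),\qquad \mathrm{KL}_k=\mathrm{KL}(\mu^k|\rho^k).$$
At step $k$, the symbols $\delta,D,u,v,T_\theta$ refer to the pair $(\mu,\rho)=(\mu^k,\rho^{k+1})$. We assume for now that $\delta\le1/M$, and verify this in Step 3.

**Step 1: the entropy.** We have $|\rho^k/\rho^{k+1}-1|\le M/K$, so moving the target increases the relative entropy by at most $M/K$. Propositions 3.3 and 3.5(a) and Lemma A.2(c) then give a fixed $M_1=\Lambda^C$ such that
$$\mathrm{KL}_{k+1}\le \mathrm{KL}_k+\frac MK-\frac34\tau D+M_1\tau\big(\delta^2+\|v\|_\mu^2\big). \tag{20}$$

**Step 2: the loss.** For the cost $(s-y)^2/2$ between $\mu_\theta$ and $\rho_\theta$, the Kantorovich potential on the side of $\rho_\theta$ satisfies
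$$\psi_\theta'(y)=y-F_{\mu_\theta}^{-1}(F_{\rho_\theta}(y))=\int_{\mathbb R}\big(\mathbf 1_{y\le T_\theta(s)}-\mathbf 1_{y\le s}\big)\,ds .$$
Here $T_\theta(s)=-\infty$ where $F_{\mu_\theta}(s)=0$, and $T_\theta(s)=+\infty$ where $F_{\mu_\theta}(s)=1$. Let $Z_\theta(s)=\int_{-\infty}^s\zeta_\theta$, which is supported in $[-R,R]$. Since $\rho^k=\rho-\zeta/K$, duality and integration by parts give
$$\frac K2(\delta^2-\delta_k^2)\le\iint\psi_\theta\zeta_\theta\,dy\,d\theta=-\iint_\Omega\int_s^{T_\theta(s)}Z_\theta(y)\,dy\,ds\,d\theta .$$
Values $|s|>L$ do not contribute, because $T_\theta$ is monotone, $\|u\|_\infty\le1$ and $L\ge R+1$. By Taylor's formula, the right side is at most
$$-\iint_\Omega uZ_\theta-\frac12\iint_\Omega u^2\zeta_\theta+M\|u\|_\infty\|u\|_2^2. \tag{21}$$

The last term of (21) is at most $\delta^2$, by Lemma A.2. For the second term, note that $-\zeta\le\gamma\le a_k\rho$, where
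$$a_k=\min\Big\{\Lambda,\ \Big(1-\frac{k+1}K\Big)^{-1}\Big\}.$$
By Lemma A.2(c), the second term is at most $a_k\delta^2$. Comparison with an integral shows that, for $K\ge\Lambda$,
$$\frac1K\sum_{k<K}a_k\le2+\log\Lambda. \tag{22}$$

For the first term, we write $\zeta=\operatorname{div}\xi$ with $\xi$ supported in $B_{L-1}$ and $\|\xi\|_{C^m}\le M$. To construct $\xi$, fix $\vartheta\in C_c^\infty(-1,1)$ with integral one, and set
$$\zeta^{(j)}(x)=\vartheta(x_1)\cdots\vartheta(x_j)\int_{\mathbb R^j}\zeta(y,x_{j+1},\dots,x_d)\,dy .$$
Then $\zeta^{(0)}=\zeta$ and $\zeta^{(d)}=0$. Take for $\xi_j$ the compactly supported primitive in $x_j$ of $\zeta^{(j-1)}-\zeta^{(j)}$. Its support lies in $[-R,R]^d\subset B_{L-1}$.

The projection of $(\theta\cdot\xi)\,dx$ has compact support and derivative $\zeta_\theta$, so it equals $Z_\theta$. Hence $\iint_\Omega uZ_\theta=\int v\cdot\xi\,dx$. Apply Lemma B.1 with $\eta=\Lambda^{-C}$ so small that $\eta\|\xi\|_{C^m}\le1/(4M_1)$. Its hypothesis is again of the form $\delta\le1/M$. Together with (2), we obtain
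$$K(\delta_{k+1}^2-\delta_k^2)\le2(a_k+1)\delta^2+\frac D{2M_1}+M\|v\|_\mu-K\tau\|v\|_\mu^2. \tag{23}$$

**Step 3: combining the estimates.** Define
$$E_k=\delta_k^2+\frac{\mathrm{KL}_k}{M_1K\tau},\qquad E_0=0 .$$
When (20) and (23) are combined, the total coefficient of $D$ is negative. For $K\tau\ge2$, we also have $M\|v\|_\mu-(K\tau-1)\|v\|_\mu^2\le M^2/(K\tau)$. Therefore
$$K(E_{k+1}-E_k)\le(2a_k+3)\delta^2+\frac M{K\tau}.$$

Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(\rho^k|\rho^{k+1})\le M/K^2$. By Lemma A.2 and the triangle inequality, $\delta\le\delta_k+M/K$. Since $\tau\le d$ and $a_k\le\Lambda$,
$$E_{k+1}\le\Big(1+\frac{4a_k+6}K\Big)E_k+\frac M{K^2\tau}.$$
By (22), the product of these factors is at most $e^{14}\Lambda^4$. Thus $E_{k+1}\le M_2/(K\tau)$ for a fixed $M_2=\Lambda^C$, provided the smallness assumption on $\delta$ holds at steps $0,\dots,k$.

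Conversely, $E_k\le M_2/(K\tau)$ implies $\delta\le(M_2/(K\tau))^{1/2}+M/K$ at step $k$. This is below the required threshold once $K\tau\ge\Lambda^C$ with $C$ large enough. By induction, $E_k\le M_2/(K\tau)$ for all $k\le K$, which gives both claims. ∎

### B.7 Proof of Theorem 5.2

The density (5) is admissible and equals $\gamma$ outside a compact set. Leaving the common mass of $\rho^\star$ and $\nu$ in place gives
$$\mathrm W_2^2(\rho^\star,\nu)\le\iint|x-y|^2(1-\chi(x))\,d\gamma(x)\,d\nu(y). \tag{24}$$
Choose $\nu$ with $\mathrm W_2(\nu,\rho)\le\varepsilon/4$. Then choose $\chi$ so that the right side of (24) is at most $\varepsilon^2/16$. Take $\Lambda$ for which Proposition 5.1 applies, and set $t_0=4M/\varepsilon^2$.

For $K\tau\ge t_0$, we obtain $\mathrm{SW}_2(\mu^K,\rho)\le\varepsilon$, and $\mu^0,\dots,\mu^K$ have finite entropy. By Lemma A.1, $\mu_N^K\to\mu^K$ in $\mathrm W_2$ almost surely. Inequality (2) extends both bounds to all $k\ge K$.

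For (a), take $\nu=\rho*\kappa_{\varepsilon/4}$, which is supported in $B_2$. Fix a smooth nonincreasing function $\chi_1$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set
$$\chi(x)=(1-c\,\varepsilon^2)\,\chi_1\Big(|x|-C\sqrt{\log(1/\varepsilon)}\Big).$$
For $c$ small and $C$ large, depending only on $d$, the right side of (24) is at most $\varepsilon^2/16$. The ratio $\rho^\star/\gamma$ is at least $c\,\varepsilon^2$ and has $C^{m+1}$ norm at most $\varepsilon^{-C}$. It equals $1$ outside a ball of radius $C\sqrt{\log(1/\varepsilon)}$. We can therefore take $\Lambda=\varepsilon^{-C}$, and hence $t_0=\varepsilon^{-C(d)}$.

For (b), apply Theorem 3.2 with initial law $\mu^K$ and initial clouds $\mu_N^K$. ∎
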